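# Applying High-Order Rule Tensors Below the Square-Root Barrier in Polynomially Large Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent-variable PCFG with $m$ states, a rule with $D-1$ children is a tensor with $m^D$ entries. For a generic tensor, any exact method that handles each application separately needs about $m^{D/2}$ multiplications, even when linear maps are free. This includes CP decomposition and binarization. We show that the barrier disappears when applications are processed together. For every $\epsilon>0$, any tensor of order $D\ge 49$ can be applied exactly to $m^{O_\epsilon(D)}$ inputs with $O(m^{24D/49+1+\epsilon D})$ arithmetic operations per input. No rank, sparsity or sign assumption is needed. On polynomially large batches, the same cost follows for inside-outside, for the E-step of EM, for moment tensors and for multipoint evaluation of polynomials. The constant $24/49$ uses a recent bound on rectangular matrix multiplication, and Coppersmith's 1982 bound gives $168/337$. The result is asymptotic and gives no speed-up for binary rules.

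## 1 Introduction

Inference with latent-variable PCFGs (L-PCFGs; [16]) consists mostly of applying a fixed set of rule tensors to many vectors. Cohen and Collins [8] accelerate this step by replacing each tensor with a low-rank approximation. They observe that the standard exact decomposition saves nothing, and that grammars outside Chomsky normal form call for tensors of higher order. Later work continues to approximate [9], builds low rank into the model [24], or samples states [12]. This leaves open how cheaply an arbitrary tensor can be applied exactly.

For order $D$, the best published bound that we know comes from the baby-step giant-step method [17, 20]. One multiplies out each half of the input vectors and joins the halves by a fixed matrix. On a large batch the matrix costs almost nothing, which leaves $m^{\lceil D/2\rceil+o(1)}$ operations per application. The exponent $D/2$ is a natural barrier. It is essentially optimal for a single application with free linear maps, and also for a CP decomposition of the entire batch (Proposition 3.1).

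We break this barrier by a polynomial factor in the size of the tensor. For $D\ge49$, we carry out $L$ applications with

$$O\big(L\,m^{\kappa(D)+\epsilon D}+m^{CD}\big)\ \text{ arithmetic operations,}\qquad \kappa(D)=\left\lceil \frac{D-\lfloor D/49\rfloor}{2}\right\rceil<\frac{24D}{49}+1, \tag{1}$$

where $C$ depends only on $\epsilon$. The constant $C$ is very large, so this is a complexity bound and not a practical parser.

The same problem is studied as multipoint evaluation of polynomials. When the individual degrees are large, near-linear algorithms exist over finite fields [5, 14], but they are not arithmetic circuits. The exact algebraic algorithms that we know in characteristic zero [13, 17] do not improve the coefficient $1/2$ as the number of variables grows. Shitov [22] showed that tensor rank can be strictly subadditive on direct sums. For large $D$, Proposition 3.1 shows that no saving of that kind can give Eq. 1.

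Our construction multiplies sums taken over different inputs and then subtracts the cross terms. This idea goes back to Pan [19] and Schönhage [21], and it drives recent algorithms for triangles and hypercliques [1, 6, 7]. We also adapt a separation construction from the $9/4$ bound on matrix multiplication [18]. There are two new steps. The first is an identity that lets a group of modes join either half of the computation at a reduced price. The second is a telescoping argument that reduces the required batch from exponential to polynomial size.

Notation and background are in §2–3. The main theorem is proved in §4 and applied in §5, and §6 concludes.

## 2 Notation

We write $[n]=\{1,\dots,n\}$ and work over $\mathbb C$. Simulating complex arithmetic by real arithmetic costs a constant factor. Algorithms are straight-line programs over $+,-,\times$, and their cost is their number of operations.

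**Definition 1.** *A tensor $T$ of order $D$ and side $m$ is identified with the multilinear form*

$$T(v^1,\dots,v^D)=\sum_{h_1,\dots,h_D\in[m]}T_{h_1,\dots,h_D}\,v^1_{h_1}\cdots v^D_{h_D}.$$

*Leaving one argument open gives a vector in $\mathbb C^m$, called a contraction of $T$. The rank of a multilinear form is the least number of terms in a CP decomposition, that is, in an expression of the form as a sum of products of one linear form per argument.*

The Kronecker product $F\otimes F'$ of two forms of the same order pairs their indices in each argument and multiplies their coefficients. Rank is submultiplicative under this product.

We use three known results.

**Fact 1** ([2, 23], building on [18]; see [6, Theorem 2.2]). The product of a $p^2\times p$ matrix and a $p\times p^2$ matrix has rank and arithmetic cost $p^{4+o(1)}$.

**Fact 2** ([15]). For every $\delta>0$ there is an integer $c$ such that a $W\times W$ matrix can be multiplied by a $W\times W^c$ matrix with $O(W^{c+1+\delta})$ operations. Hence it can be applied to $J$ vectors with $O(JW^{1+\delta}+W^{c+1+\delta})$ operations.

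**Fact 3** ([3]). If a polynomial can be computed with $s$ operations, then all its first partial derivatives can be computed together with $O(s)$ operations.

## 3 Latent-Variable Parsing with Long Rules

### 3.1 Tensor Formulation

An L-PCFG has a set $\mathcal R$ of skeletal rules $a_0\to a_1\dots a_{D-1}$ with $D\ge3$. Each rule carries a tensor of order $D$ and side $m$, indexed by the latent states of its symbols. Lexical rules and root symbols carry vectors of length $m$.

An input is a sentence together with a *forest*, which is a set of permitted rule occurrences anchored at spans. We call these occurrences *edges*. Permitting all edges gives ordinary parsing. Permitting the edges of a single tree gives the inference problem of treebank training.

The inside vector $\alpha^{a,i,j}$ is a sum over the edges that produce $a$ on the span $(i,j)$. A lexical edge contributes its vector. Any other edge contributes the contraction of its tensor with the inside vectors of its children. Pairing the inside vectors of the full span with the root vectors gives the probability $f(w)$ of the input $w$.

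The outside vector is $\beta^{a,i,j}=\partial f/\partial\alpha^{a,i,j}$, and the marginal is $\mu(a,i,j)=\langle\alpha^{a,i,j},\beta^{a,i,j}\rangle$. The expected counts used by EM for a tensor $T$ are the entrywise product of $T$ and $\sum_w f(w)^{-1}\,\partial f(w)/\partial T$.

### 3.2 The Square-Root Barrier

For $L$ tuples of vectors, define

$$\Phi_L=\sum_{q=1}^L T(v_q^1,\dots,v_q^D). \tag{2}$$

For fixed $T$, this is a form of order $D$ and side $Lm$. Its gradient with respect to $v^i_q$ is a contraction of $T$ with the $q$th tuple. By Fact 3, it is therefore enough to compute $\Phi_L$.

The following bounds are standard, and the second is the counting argument of [20]. A multiplication is *nonscalar* if neither factor is a constant.

**Proposition 3.1.** *For all $T$ outside a proper algebraic subset:*

- *$\Phi_L$ has rank at least $L\,m^{\lfloor D/2\rfloor}$ for every $L$.*
- *Every program for $\Phi_1$, with arbitrary constants depending on $T$, has at least $m^{D/2}-Dm-1$ nonscalar multiplications.*

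*Proof.* Arrange the coefficients of $\Phi_L$ as a matrix whose rows are indexed by the first $\lfloor D/2\rfloor$ modes. Apart from zero rows and columns, it is block diagonal with $L$ blocks, each generically of rank $m^{\lfloor D/2\rfloor}$. Each CP term contributes a matrix of rank at most one. This proves the first claim.

Now consider a program with $s$ nonscalar multiplications. Each multiplies two affine combinations of inputs and earlier products, and the output is another such combination. The coefficients of the output are thus polynomials in at most $(s+Dm+1)^2$ parameters. If this number is below $m^D$, the tensors so computed lie in a proper algebraic subset. $\square$

## 4 Decomposing a Batch

We will merge the $D$ modes into five groups, with arguments $x,\tilde x,y,z,\tilde z$. The first two belong to the left half of the computation and the last two to the right half. The middle argument $y$ joins the left half in some terms and the right half in others.

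We first treat a small part of the indices. Fix an integer $p$ and a *block size* $N$. For $q\in[N]$, take variables

$$x_q\in\mathbb C^{p^4},\qquad y_q,z_q\in\mathbb C^{p^2},\qquad \tilde x_q,\tilde z_q\in\mathbb C.$$

Write $x$ for the concatenation of the $x_q$, and likewise for the other arguments. A *family* is a list $F=(F_e)$ of 5-linear forms in $(x,\tilde x,y,z,\tilde z)$, indexed by $e=(j_1,j_2,j_3)\in[p^4]\times[p^2]\times[p^2]$. The family of interest is

$$M_e=\sum_{q\in[N]}x_{q,j_1}\,\tilde x_q\,y_{q,j_2}\,z_{q,j_3}\,\tilde z_q .$$

**Definition 2.** *A left split of $F$ with shape $(w_1,w_2,\sigma)$ consists of at most $w_1N$ trilinear forms $G_\omega(x,\tilde x,y)$ and at most $w_2N$ bilinear forms $H_{\omega'}(z,\tilde z)$, all of rank at most $\sigma$, such that every $F_e$ is a linear combination of the products $G_\omega H_{\omega'}$. A right split is defined in the same way, with bilinear forms $G_\omega(x,\tilde x)$ and trilinear forms $H_{\omega'}(y,z,\tilde z)$.*

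We call $w_1$ and $w_2$ the *widths*. Monomials give $M$ a left split of shape $(p^6,p^2,1)$ and a right split of shape $(p^4,p^4,1)$. In both cases the widths multiply to $p^8$. We will write $M$ as a short sum of families whose widths multiply to about $p^7$.

Three rules follow from the definition. Each concerns splits on the same side.

- **Sums.** Taking unions of forms gives a split of $F\pm F'$. The widths add, and the rank bound is the larger of the two.
- **Repetition.** Summing copies of $F$ on disjoint blocks of variables multiplies the block size and preserves the shape. It takes $M$ to $M$.
- **Products.** The family $(F_e\otimes F'_{e'})$ has parameters $pp'$ and $NN'$. The forms $G\otimes G'$ and $H\otimes H'$ split it, so shapes multiply coordinatewise. The product of two copies of $M$ is again $M$.

### 4.1 A Two-Term Identity

Our first lemma adapts the finite separation construction of [18], which [25] extends to higher orders. We write indices in digits, as in Behrend's construction [4], to obtain an exact identity with small overhead.

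**Lemma 4.1.** *For every $k\ge1$ there are a set $\Lambda$ of size at most $k\cdot2^{O(\sqrt{\log k})}$ and numbers $c_\lambda(h,j)$, $c'_\lambda(h,j)$, $c''_\lambda(g)$ such that, for all $h,j,j',g_1,g_2,g_3\in[k]$,*

$$\sum_{\lambda\in\Lambda}c_\lambda(h,j)\,c'_\lambda(h,j')\,c''_\lambda(g_1)\,c''_\lambda(g_2)\,c''_\lambda(g_3)=\begin{cases}1&\text{if } j'=j\text{ and }g_1=g_2=g_3=h,\\0&\text{otherwise.}\end{cases} \tag{3}$$

*Proof.* The case $k=1$ is trivial. Otherwise let $\ell=\lceil\sqrt{\log_2k}\rceil$ and $r=\lceil k^{1/\ell}\rceil$, and identify $[k]$ with a subset of $\{0,\dots,r-1\}^\ell$. Define

$$\phi=j-j'+g_1+g_2+g_3-3h,\qquad \psi=2\langle h,j\rangle-2\langle h,j'\rangle-3\|h\|^2+\sum_{i=1}^3\|g_i\|^2 .$$

Every coordinate of $\phi$ has absolute value below $4r$. If $\phi=0$, substituting $j-j'=3h-g_1-g_2-g_3$ gives

$$\psi=\sum_{i=1}^3\|g_i-h\|^2\in[0,3\ell r^2).$$

Hence $(\phi,\psi)$ vanishes in the group $\mathbb Z_{4r}^\ell\times\mathbb Z_{3\ell r^2}$ exactly when $g_1=g_2=g_3=h$ and $j'=j$.

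Let $\Lambda$ be the set of characters of this group. The right-hand side of Eq. 3 equals $|\Lambda|^{-1}\sum_\lambda\lambda(\phi,\psi)$. The pair $(\phi,\psi)$ is the sum of a function of $(h,j)$, a function of $(h,j')$, and the three terms $(g_i,\|g_i\|^2)$. Each character therefore factors as required, and we absorb $|\Lambda|^{-1}$ into $c_\lambda$. Finally, $r\le2k^{1/\ell}$ gives $|\Lambda|\le 12\ell\,8^\ell k^{1+2/\ell}$. $\square$

**Lemma 4.2.** *There is a function $\eta=\eta(p)=p^{o(1)}$, with $\eta\ge1$, for which the following holds. Let $p$ and $k$ be powers of two with $1\le k\le p^4$. Then, for some block size $N_k$, we have $M=A_k+B_k$, where*

- *$A_k$ has a left split of shape $(\eta p^7/k,\ \eta p^3,\ \eta p^5)$;*
- *$B_k$ has a right split of shape $(p^4,\ \eta k,\ \eta p^5)$.*

*Proof.* By Fact 1 there are $b=p^{4+o(1)}$, numbers $\theta_{j_2j_3}(\rho)$ and linear forms $U_{\rho,s},V_{\rho,s}$ on $\mathbb C^{p^2}$ such that

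$$\sum_{s\in[p]}u_{s,j_2}\,v_{s,j_3}=\sum_{\rho\in[b]}\theta_{j_2j_3}(\rho)\sum_{s,s'\in[p]}U_{\rho,s}(u_s)\,V_{\rho,s'}(v_{s'}) \tag{4}$$

for all $u_s,v_s\in\mathbb C^{p^2}$. Take $\Lambda$ from Lemma 4.1. Choose $\eta_1,\eta_2\ge1$, both $p^{o(1)}$, such that $b\le\eta_1p^4$ and $|\Lambda|\le\eta_2k$ for all $k\le p^4$. Put $\eta=\eta_1\eta_2$.

*Arranging the block.* For $i\in[b]^k$ and $h\in[k]$, let $i_{-h}$ be $i$ with coordinate $h$ deleted. Index the block by the triples

$$q(h,i,s)=(h,\,i_{-h},\,s),\qquad s\in[p].$$

Thus each axis-parallel line of the grid $[b]^k$ carries $p$ members of the block, and $N_k=kb^{k-1}p$.

Fix $e=(j_1,j_2,j_3)$, and write $j_1=(o,j)$ with $o\in[p^4/k]$ and $j\in[k]$. Suppressing the dependence on $o,i,s,s'$, define

$$X_{h,j}=x_{q(h,i,s),(o,j)}\ \tilde x_{q(h,i,s)},\qquad Y_h=U_{i_h,s}\big(y_{q(h,i,s)}\big),$$

$$Z_h=V_{i_h,s'}\big(z_{q(h,i,s')}\big),\qquad \tilde Z_h=\tilde z_{q(h,i,s')} .$$

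On each line, apply Eq. 4 with $u_s=x_{q,j_1}\tilde x_q\,y_q$ and $v_s=\tilde z_q\,z_q$, where $q$ is the $s$th member on that line. Use $\rho$ as the missing coordinate $i_h$. Summing over all lines gives

$$M_e=\sum_{i,s,s'}\ \sum_{h}\theta_{j_2j_3}(i_h)\,X_{h,j}\,Y_h\,Z_h\,\tilde Z_h . \tag{5}$$

*Removing $h$ from three factors.* For $\lambda\in\Lambda$, let

$$X^\lambda_h=\sum_{j'}c'_\lambda(h,j')X_{h,j'},\quad Y^\lambda=\sum_gc''_\lambda(g)Y_g,\quad Z^\lambda=\sum_gc''_\lambda(g)Z_g,\quad \tilde Z^\lambda=\sum_gc''_\lambda(g)\tilde Z_g .$$

By Eq. 3, $X_{h,j}Y_hZ_h\tilde Z_h=\sum_\lambda c_\lambda(h,j)X_h^\lambda Y^\lambda Z^\lambda\tilde Z^\lambda$. With the scalars $\tau_h=c_\lambda(h,j)\,\theta_{j_2j_3}(i_h)$, Eq. 5 becomes

$$M_e=\sum_{\lambda,i,s,s'}\ \sum_h\tau_h\,X^\lambda_h\,Y^\lambda Z^\lambda\tilde Z^\lambda . \tag{6}$$

*Forming the two terms.* Let $\tau=\sum_h\tau_h$, and substitute $\tau_h=\tau-(\tau-\tau_h)$ in Eq. 6. The key point is that neither $\tau-\tau_h$ nor $X_h^\lambda$ depends on $i_h$. In the second part, the sum over $i_h$ can therefore be moved past these two factors. We obtain $M_e=(A_k)_e+(B_k)_e$, where

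$$(A_k)_e=\sum_{\lambda,i}\tau\,\Big[\sum_{h,s}X^\lambda_hY^\lambda\Big]\Big[\sum_{s'}Z^\lambda\tilde Z^\lambda\Big], \tag{7}$$

$$(B_k)_e=-\sum_{\lambda,h,i_{-h},s}(\tau-\tau_h)\,X^\lambda_h\,\Big[\sum_{i_h,s'}Y^\lambda Z^\lambda\tilde Z^\lambda\Big]. \tag{8}$$

The indices $j,j_2,j_3$ now occur only in the scalars.

*Counting.* Each $X_h^\lambda$ is a linear form in $x$ times a coordinate of $\tilde x$. The factors $Y^\lambda$, $Z^\lambda$ and $\tilde Z^\lambda$ are linear forms in $y$, $z$ and $\tilde z$ respectively.

The second bracket in Eq. 7 has rank at most $p$ and is indexed by $(\lambda,i)$. The number of such forms is

$$|\Lambda|\,b^k=N_k\cdot\frac{|\Lambda|\,b}{kp}\le \eta p^3N_k .$$

The first bracket has rank at most $kp\le p^5$. It is indexed by $(o,\lambda,i)$, so there are $p^4/k$ times as many. This is the claimed left split of $A_k$.

In Eq. 8, each $X_h^\lambda$ is a linear combination of the $p^4N_k$ forms $x_{q,j_1}\tilde x_q$. The bracket has rank at most $bp\le\eta p^5$. It is indexed by $(\lambda,h,i_{-h},s)$, which takes $|\Lambda|N_k\le\eta kN_k$ values. This is the claimed right split of $B_k$. $\square$

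### 4.2 Reduction to Polynomial Blocks

With $k=p^3$, Lemma 4.2 already has the widths we want, but its block size is exponential in $p$. Taking Kronecker powers for a fixed $p$ makes the block size polynomial. However, it produces mixed terms in which some factors need $y$ on the left and others need it on the right.

We handle this by using all values of $k$ at once. The difference between two consecutive identities has a split on both sides. We then choose a side for each term of the power by a threshold, as in the cap set argument [11].

**Lemma 4.3.** *For every $\delta>0$ there are constants $p\ge2$ and $C_0$ with the following property. For every $P=p^t$ with $t\ge1$, the family $M$ with parameter $P$ and block size $N=P^{C_0}$ is a sum of at most $P^\delta$ families. Each of them has a left or right split of shape*

$$(P^{4+\delta},\ P^{3+\delta},\ P^{5+\delta}).$$

*Proof.* Fix a power of two $p$ such that $3\eta\le p^\delta$ and $4\log_2p+2\le p^\delta$. By repetition, the identities of Lemma 4.2 for $k=1,2,4,\dots,p^4$ all hold at one common block size $N_0$. Add the two trivial identities

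$$A_{1/2}=M,\quad B_{1/2}=0,\qquad\text{and}\qquad A_{2p^4}=0,\quad B_{2p^4}=M .$$

The monomial splits of $M$ show that these also satisfy the bounds of Lemma 4.2.

For $k\in\{1/2,1,2,\dots,p^4\}$, define

$$E_k=A_k-A_{2k}=B_{2k}-B_k . \tag{9}$$

The two expressions agree because $A_k+B_k=A_{2k}+B_{2k}$. The sum of the $E_k$ telescopes to $M$.

The first expression in Eq. 9 gives $E_k$ a left split of shape $(p^{7+\delta}/k,\ p^{3+\delta},\ p^{5+\delta})$. The second gives it a right split of shape $(p^{4+\delta},\ p^\delta k,\ p^{5+\delta})$.

Now take the $t$th Kronecker power. The family $M$ with parameter $P$ and block size $N_0^t$ equals

$$\sum_{k_1,\dots,k_t}E_{k_1}\otimes\dots\otimes E_{k_t},$$

a sum of $(4\log_2p+2)^t\le P^\delta$ terms. For a given term, put $K=k_1\cdots k_t$.

- If $K\ge P^3$, use the left split of every factor. The product has shape $(P^{7+\delta}/K,\ P^{3+\delta},\ P^{5+\delta})$.
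- If $K<P^3$, use the right split of every factor. The product has shape $(P^{4+\delta},\ P^\delta K,\ P^{5+\delta})$.

Both shapes meet the claim. Set $C_0=\log_pN_0$. $\square$

### 4.3 The Main Theorem

The forms in Lemma 4.3 have large rank. We now restore the remaining indices of the tensor. The rank then becomes the inner dimension of a thin matrix product, where Fact 1 makes it essentially free.

**Theorem 4.4.** *For every $\epsilon>0$ there is a constant $C$ such that the following holds for all $m\ge2$, $D\ge49$ and $L\ge1$. There is a straight-line program with at most*

$$C\big(L\,m^{\kappa(D)+\epsilon D}+m^{CD}\big)$$

*operations, with $\kappa$ as in Eq. 1, whose inputs are a tensor $T$ of order $D$ and side $m$ and vectors $v_q^i\in\mathbb C^m$ for $q\in[L]$, $i\in[D]$. It computes exactly:*

- *for every $q$, the value $T(v_q^1,\dots,v_q^D)$ and all $D$ contractions of $T$ with this tuple;*
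- *the moment tensor $\sum_q v_q^1\otimes\dots\otimes v_q^D$.*

*Proof.* The contractions and the moment tensor are the partial derivatives of $\Phi_L$ with respect to the vectors and to $T$. Each value is the inner product of a contraction with an input vector. By Fact 3, it suffices to compute $\Phi_L$.

Apply Lemma 4.3 with $\delta=\min\{\epsilon,1\}$. All implied constants below depend only on $\epsilon$. Write $D=49d+r$ with $0\le r\le48$. Let $P$ be the least power of $p$ with $P\ge m^d$, and let $\nu=m^{\lceil r/2\rceil}$. Then

$$P\le p\,m^d,\qquad \nu\le P^{24},\qquad \kappa(D)=24d+\lceil r/2\rceil .$$

*Grouping the modes.* Divide the modes into five groups as in the table. For each tuple, form the Kronecker product of the vectors in each group and pad it with zeros to the stated length. Pad $T$ accordingly.

| argument | $x$ | $\tilde x$ | $y$ | $z$ | $\tilde z$ |
|---|---|---|---|---|---|
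| number of modes | $14d$ | $10d+\lceil r/2\rceil$ | $2d$ | $12d$ | $11d+\lfloor r/2\rfloor$ |
| padded length | $P^4\cdot P^{10}$ | $\nu P^{10}$ | $P^2$ | $P^2\cdot P^{10}$ | $\nu P^{11}$ |

This costs $O(\nu P^{14})$ per tuple. Divide the tuples into $J=\lceil L/N\rceil$ blocks of size $N=P^{C_0}$, filling the last block with zeros.

Within a block, cut the four outer arguments into slices $x^{\gamma_1},\tilde x^{\gamma_2},z^{\gamma_3},\tilde z^{\gamma_4}$ of the sizes required by $M$. The slice indices range over

$$\gamma=(\gamma_1,\gamma_2,\gamma_3,\gamma_4)\in[P^{10}]\times[\nu P^{10}]\times[P^{10}]\times[\nu P^{11}] .$$

The entries of the padded tensor are indexed by pairs $(e,\gamma)$. The contribution of the block to $\Phi_L$ is

$$\sum_{e,\gamma}T_{e,\gamma}\,M_e\big(x^{\gamma_1},\tilde x^{\gamma_2},y,z^{\gamma_3},\tilde z^{\gamma_4}\big). \tag{10}$$

*One family.* Substitute the decomposition of Lemma 4.3 in Eq. 10, and consider one of its families $F$. Suppose it has a left split $F_e=\sum_{\omega,\omega'}f_{e,\omega,\omega'}G_\omega H_{\omega'}$. A right split is treated identically, with $y$ moved into $H$.

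The contribution of $F$ is $\mathbf g^\top\Theta\,\mathbf h$, where

$$\mathbf g_{\omega,\gamma_1,\gamma_2}=G_\omega(x^{\gamma_1},\tilde x^{\gamma_2},y),\qquad \mathbf h_{\omega',\gamma_3,\gamma_4}=H_{\omega'}(z^{\gamma_3},\tilde z^{\gamma_4}),$$

$$\Theta_{(\omega,\gamma_1,\gamma_2),(\omega',\gamma_3,\gamma_4)}=\sum_eT_{e,\gamma}\,f_{e,\omega,\omega'} .$$

The two vectors have lengths at most $NP^{4+\delta}\cdot\nu P^{20}$ and $NP^{3+\delta}\cdot\nu P^{21}$. Both bounds equal

$$W=\nu NP^{24+\delta}\le P^{C_0+49}.$$

The matrix $\Theta$ is the same for all blocks, and we compute it once with $P^{O(1)}$ operations.

Apply Fact 2 with $\delta/(C_0+49)$ in place of $\delta$. It shows that any one linear map of dimension $O(W)$ can be applied to all $J$ blocks at total cost

$$O\big(JWP^\delta\big)+P^{O(1)} . \tag{11}$$

We evaluate $\mathbf g^\top\Theta\,\mathbf h$ in three steps.

1. Write every $G_\omega$ and $H_{\omega'}$ as a sum of at most $P^{5+\delta}$ products of linear forms. Evaluate each linear form on every slice of its argument. Per block, this is a fixed linear map with $O(W)$ inputs and $O(\nu NP^{19+2\delta})=O(W)$ outputs. Its cost is bounded by Eq. 11.

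2. In each product, multiply the value of the form in $y$ into the values of one other factor. For fixed $\omega$, the array $(\mathbf g_{\omega,\gamma_1,\gamma_2})$ is now a matrix product with outer dimensions $P^{10}$ and $\nu P^{10}$ and inner dimension at most $P^{5+\delta}$. Cut it into $O(\nu P^\delta)$ products of dimensions $P^{10}\times P^5\times P^{10}$. Each costs $O(P^{20+\delta})$ by Fact 1. Likewise, each $\omega'$ needs $O(\nu P^{1+\delta})$ such products. This step costs $O(WP^{2\delta})$ per block.

3. Apply $\Theta$ to $\mathbf h$ and take the inner product with $\mathbf g$. The cost is again bounded by Eq. 11.

*Total cost.* There are at most $P^\delta$ families, and $JN\le L+N$. The total is therefore

$$O\big(L\,\nu P^{24+4\delta}\big)+P^{O(1)}=O\big(L\,m^{\kappa(D)+4\delta d}\big)+m^{O(D)} .$$

Since $4\delta d\le\epsilon D$, the theorem follows. $\square$

We have $\kappa(D)<D/2$ for every odd $D\ge49$ and for every $D\ge98$. We also have $\kappa(D)<\lfloor D/2\rfloor$ for every $D\ge147$. For these last orders, with $\epsilon$ small and $m$ and $L$ large, the cost per tuple is polynomially below both bounds of Proposition 3.1.

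Breaking the barrier does not depend on the recent Fact 1. Coppersmith [10] proved that products of dimensions $p^6\times p\times p^6$ cost $p^{12+o(1)}$. The proofs above go through with that bound after the following changes.

- The vectors $x_q,y_q,z_q$ have lengths $p^{12},p^6,p^6$.
- The shapes in Lemma 4.2 become $(\eta p^{23}/k,\eta p^{11},\eta p^{13})$ and $(p^{12},\eta k,\eta p^{13})$.
- The threshold in Lemma 4.3 becomes $P^{11}$.
- The five groups have sizes in the proportion $90:78:6:84:79$.

This gives Theorem 4.4 with $337$ in place of $49$, and hence the coefficient $168/337<1/2$.

## 5 Consequences

**Corollary 5.1.** *Let $\epsilon>0$, $m\ge2$ and $D\ge49$. Consider an L-PCFG whose rule tensors have order at most $D$. Suppose a corpus has sentences of at most $n$ words, its forests have $S$ edges in total, and every input has nonzero probability. Then all input probabilities, all marginals $\mu(a,i,j)$ and the expected counts of all rule tensors can be computed exactly with*

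$$O\big(S\,m^{\kappa(D)+\epsilon D}+n\,|\mathcal R|\,m^{CD}\big)$$

*operations and one division per sentence. Here $C$ depends only on $\epsilon$.*

*Proof.* Raise every tensor to order $D$ by adding modes that read a fixed basis vector. Compute the inside vectors of the whole corpus in order of span length. Every child of an edge has a shorter span than its parent. The contractions for one rule and one span length can therefore be made in a single call to Theorem 4.4. There are at most $n|\mathcal R|$ calls, with at most $S$ tuples in total. This gives every $f(w)$.

Next, add a formal input vector to each inside vector, and introduce a formal weight $c_w$ for each input $w$. Apply Fact 3 to $\sum_wc_wf(w)$. Evaluate the derivatives with the formal vectors set to zero and $c_w=1/f(w)$.

The derivatives with respect to the formal vectors are $\beta^{a,i,j}/f(w)$, which give the marginals. The derivatives with respect to each tensor, multiplied entrywise by that tensor, are its expected counts. $\square$

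The first term dominates once $S\ge n|\mathcal R|m^{CD}$, which is polynomial in the sentence length and in the size of a grammar of order $D$. The tensors may have negative entries, as spectral estimates do.

**Corollary 5.2.** *The following costs per point are achievable for exact evaluation of a polynomial over $\mathbb C$.*

- *For fixed $D\ge49$ and $\epsilon>0$, any polynomial of total degree at most $D$ in $n$ variables can be evaluated at $n^{C}$ or more points with $O(n^{\kappa(D)+\epsilon})$ operations per point. Here $C$ depends on $D$ and $\epsilon$.*
- *Any multilinear polynomial in $n$ variables can be evaluated at $2^{Cn}$ or more points with $O(2^{0.49n})$ operations per point. Here $C$ is an absolute constant.*

*Proof.* In the first case, the polynomial equals $T(v,\dots,v)$ for $v=(1,\xi_1,\dots,\xi_n)$ and some tensor $T$ of order $D$. Apply Theorem 4.4 with $\epsilon/D$ in place of $\epsilon$. In the second case, take $m=2$, $D=n$ and $v^i=(1,\xi_i)$, and use $24/49<0.49$. $\square$

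## 6 Conclusion

We showed that an arbitrary tensor of high order can be applied exactly at a cost per input polynomially below the square root of its size, given polynomially many inputs. For generic tensors this is out of reach of any CP decomposition, and of any method that treats the inputs one at a time. The saving carries over to inside-outside and EM with long rules. We do not know the optimal coefficient of $D$ in the exponent, or whether tensors of order four can be applied at amortized cost $m^{2-\Omega(1)}$.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

[3] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

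[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

[5] V. Bhargava, S. Ghosh, Z. Guo, M. Kumar, and C. Umans. Fast multivariate multipoint evaluation over all finite fields. In *Proceedings of FOCS*, 2022.

[6] K. Bringmann and E. Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

[7] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813, 2026.

[8] S. B. Cohen and M. Collins. Tensor decomposition for fast parsing with latent-variable PCFGs. In *Proceedings of NIPS*, 2012.

[9] S. B. Cohen, G. Satta, and M. Collins. Approximate PCFG parsing using tensor decomposition. In *Proceedings of NAACL-HLT*, 2013.

[10] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing*, 11:467–471, 1982.

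[11] J. S. Ellenberg and D. Gijswijt. On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression. *Annals of Mathematics*, 185:339–343, 2017.

[12] Y. Fu, J. P. Cunningham, and M. Lapata. Scaling structured inference with randomization. In *Proceedings of ICML*, 2022.

[13] J. van der Hoeven and G. Lecerf. Fast multivariate multi-point evaluation revisited. *Journal of Complexity*, 56, 2020.

[14] K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. *SIAM Journal on Computing*, 40:1767–1802, 2011.

[15] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.

[16] T. Matsuzaki, Y. Miyao, and J. Tsujii. Probabilistic CFG with latent annotations. In *Proceedings of ACL*, 2005.

[17] M. Nüsken and M. Ziegler. Fast multipoint evaluation of bivariate polynomials. In *Proceedings of ESA*, 2004.

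[18] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[19] V. Y. Pan. Strassen's algorithm is not optimal: trilinear technique of aggregating, uniting and canceling for constructing fast algorithms for matrix operations. In *Proceedings of FOCS*, 1978.

[20] M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing*, 2:60–66, 1973.

[21] A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10:434–455, 1981.

[22] Y. Shitov. Counterexamples to Strassen's direct sum conjecture. *Acta Mathematica*, 222:363–379, 2019.

[23] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

[24] S. Yang, Y. Zhao, and K. Tu. PCFGs can do better: inducing probabilistic context-free grammars with many symbols. In *Proceedings of NAACL-HLT*, 2021.

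[25] H. Zhou. Asymptotic rank of weighted graph tensors via completely positive bounds. arXiv:2610.34273, 2026.
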